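# When a Deadzone Alone Suppresses Disturbances Under Unknown Input Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A deadzone in an adaptive law is normally sized by a known disturbance bound. We show that the textbook adaptive regulator for matched systems with unknown input coefficients of known sign needs no such bound, provided that its nominal feedback is of $L_gV$ type and dominates the growth of the disturbance gains. Both conditions can be met for every smoothly stabilizable system, with at most one additional estimate. For constant parameters and input coefficients, a deadzone of any positive width keeps all signals bounded and attracts the plant state, for every initial condition and every bounded disturbance. For single-input systems that satisfy a minimum-phase condition and a growth condition, this remains true for time-varying coefficients that are bounded, bounded away from zero and Hölder continuous with exponent above $1/3$. The exponent is sharp: a $1/3$-Hölder coefficient arbitrarily close to a constant can cause finite escape time without any disturbance. In a two-input example with Lipschitz regressors, arbitrarily small and slow variations of the coefficients, together with an arbitrarily small disturbance, make the state unbounded.

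**Keywords:** Robust Adaptive Control, Deadzone, Unknown Input Coefficients, Parameter Drift.

## 1. Introduction

The deadzone is one of the oldest remedies for parameter drift (see [4, 7, 13]). Its classical analysis requires the deadzone to be wide enough for the nominal feedback to overcome the disturbance outside it. The width therefore depends on a disturbance bound. Schemes that avoid this bound, such as $\lambda$-tracking [6] and Deadzone-Adapted Disturbance Suppression (DADS) [8, 10, 11], replace parameter estimation by a gain that can only increase.

In [10], Karafyllis and Krstic designed DADS controllers for matched systems with unknown input coefficients. They compared their design with the textbook controller of [12], which estimates the parameters and the reciprocal of the input coefficient. Under a persistent disturbance, that controller drifts without leakage and loses accuracy with leakage. Its deadzone version is not tested in [10], where a deadzone by itself is described as giving only local robustness. This note asks what the deadzone version actually does.

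The answer depends on whether the input coefficient is estimated. If the coefficient is known and its true value is used, a large disturbance can produce drift (Example 2). If it is estimated, we obtain the following results.

* For constant parameters and coefficients, and a nominal $L_gV$ feedback that dominates the growth of the disturbance gains, every deadzone gives global boundedness and convergence to the deadzone under every bounded disturbance (Theorem 1). The design applies to all systems considered in [10].
* For one input, under a minimum-phase and a growth condition, the coefficient may vary with any Hölder exponent above $1/3$ and any Hölder constant (Theorem 2). For the example of [10], uniform continuity is enough.
* The exponent $1/3$ cannot be allowed (Theorem 3). With two inputs and Lipschitz regressors, no positive bound on the rate of variation suffices in general (Theorem 4).

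The last two theorems identify situations in which DADS, which allows measurable coefficients, has a real advantage. DADS also gives a uniform transient estimate that the textbook controller lacks (Example 3).

Several earlier ideas are used. Placing an arbitrarily large "ideal gain" in a Lyapunov function is standard in high-gain and passification-based adaptive control (see [5, 6]), where the controller contains an adjustable damping gain by design. We observe that the bilinear parameterization of [12] has the same freedom, if the ideal parameter vector is divided by the factor that multiplies the ideal gain. Time-varying input coefficients are treated in [1, 14] by redesigning the control law so that the troublesome term has a favorable sign. Here the control law is kept, and that term changes sign. We handle it by smoothing the coefficient at a scale tied to the solution and prove sharpness by resonance, following the strategy that Colombini, De Giorgi and Spagnolo [2] used for wave equations.

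Section 2 states the results, Section 3 gives three examples, and Section 4 contains the proofs.

**Notation and Basic Notions.** We write $\mathbb{R}_+=[0,+\infty)$, $r^+=\max(r,0)$, $x'$ for the transpose, $|x|$ for the Euclidean norm and $\|d\|_\infty$ for the essential supremum of $|d|$. The modulus of continuity of $b:\mathbb{R}_+\to\mathbb{R}$ is
$$\omega(h)=\sup\{|b(t_1)-b(t_2)|:|t_1-t_2|\le h\}.$$
We call $b$ *$\alpha$-Hölder* if $\omega(h)/h^\alpha$ is bounded for $h>0$.

A *deadzone function of width* $\varepsilon>0$ is a locally Lipschitz, non-decreasing function $\psi:\mathbb{R}_+\to\mathbb{R}_+$ that vanishes exactly on $[0,\varepsilon]$ and satisfies, for some $N\ge1$,
$$\psi(2r)\le N\psi(r)\quad\text{for all } r\ge2\varepsilon. \tag{1.1}$$
Examples are $\Gamma(r-\varepsilon)^+$ and $\Gamma\min(1,(r/\varepsilon-1)^+)$ with $\Gamma>0$. We set $\Psi(r)=\int_0^r\psi(l)\,dl$. Monotonicity, (1.1) and the inequality $\Psi(r)\ge\frac r2\psi(\frac r2)$ give a constant $C$ such that, for all $r\ge0$,
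$$\Psi(r)\le r\psi(r)\le C(1+\Psi(r)),\qquad r\le C(1+\Psi(r)). \tag{1.2}$$

## 2. Main Results

We consider the system
$$\dot y=f(y)+\sum_{i=1}^m g_i(y)\big(b_iu_i+\varphi_i'(y)\theta+A_i'(y)d\big) \tag{2.1}$$
with state $y\in\mathbb{R}^n$, controls $u_i\in\mathbb{R}$ and locally Lipschitz mappings $f,g_i,\varphi_i,A_i$. The parameter $\theta\in\mathbb{R}^p$, the disturbance $d\in\mathbb{R}^q$ and the coefficients $b_i>0$ are unknown, and no bounds for them are available.

Let $V\in C^2(\mathbb{R}^n)$ be positive definite and radially unbounded, let $s_i:\mathbb{R}^n\to(0,+\infty)$ be locally Lipschitz, and define
$$v_i(y)=\nabla V(y)g_i(y),\qquad w(y)=\sum_{i=1}^m s_i(y)v_i^2(y).$$
The controller is
$$\begin{aligned}
u_i&=-\rho_i\big(s_i(y)v_i(y)+\varphi_i'(y)\hat\theta\big),\\
\dot{\hat\theta}&=\psi(V(y))\sum_{i=1}^m v_i(y)\varphi_i(y),\\
\dot\rho_i&=\psi(V(y))\,v_i(y)\big(s_i(y)v_i(y)+\varphi_i'(y)\hat\theta\big).
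\end{aligned} \tag{2.2}$$
For constant $\psi$ this is the design of [12], in which $\hat\theta$ estimates $\theta$ and $\rho_i$ estimates $1/b_i$. From now on, $\psi$ is an arbitrary deadzone function of arbitrary width $\varepsilon>0$. We are interested in the following property of a solution of (2.1), (2.2).

**Property (P):** *The solution exists for all $t\ge0$, the signals $y,\hat\theta,\rho,u$ are bounded, the estimates $\hat\theta,\rho$ converge, and $\limsup_{t\to+\infty}V(y(t))\le\varepsilon$.*

### 2.1. Constant input coefficients

**Assumption (H1):** *There exist $M>0$ and a continuous, positive definite, radially unbounded function $Q$ such that, on $\mathbb{R}^n$,*
$$\nabla Vf\le-Q+Mw,\qquad \sum_{i=1}^m\frac{|A_i|^2}{s_i}\le M(1+Q). \tag{2.3}$$

**Remark 1:** Assumption (A) of [10] is the inequality
$$\nabla Vf\le-Q+\sigma\sum_{i=1}^m\delta_iv_i+\sum_{i=1}^m\bar s_iv_i^2$$
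for a constant $\sigma$ and smooth functions $\delta_i$ and $\bar s_i\ge0$. It holds whenever the nominal system is smooth and has a smooth global stabilizer (Remark 1 in [10]). Replacing $f,\varphi_i,\theta$ by $f-\sigma\sum_i\delta_ig_i$, $(\varphi_i,\delta_i)$, $(\theta,\sigma)$ leaves the plant unchanged. Then (H1) holds with $s_i=1+\bar s_i+|A_i|^2$, and the term $|A_i|^2$ can be omitted if $A_i$ is bounded. Thus every system of [10] is covered, with one additional estimate when $\sigma\ne0$.

**Theorem 1:** *Suppose that (H1) holds, that $b\in(0,+\infty)^m$ and $\theta\in\mathbb{R}^p$ are constant, and that $d\in L^\infty(\mathbb{R}_+;\mathbb{R}^q)$. Set $Q_\varepsilon=\min\{Q(y):V(y)\ge\varepsilon\}$ and*
$$K=M+\frac M2\Big(1+\frac1{Q_\varepsilon}\Big)\|d\|_\infty^2,\qquad
W=\Psi(V(y))+\sum_{i=1}^m\frac{(b_i\rho_i-K)^2}{2b_i}+\frac{|K\hat\theta-\theta|^2}{2K}. \tag{2.4}$$
*Then every solution of (2.1), (2.2) has Property (P) and satisfies*
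$$W(t)+\frac12\int_0^t\psi(V(y(l)))\,Q(y(l))\,dl\le W(0)\quad\text{for all } t\ge0. \tag{2.5}$$
*If in addition $\sum_i|\varphi_i|^2/s_i\le M(1+Q)$, then Property (P) also holds for every $\theta\in L^\infty(\mathbb{R}_+;\mathbb{R}^p)$.*

**Remark 2: (a)** Estimate (2.5) bounds the full state uniformly over bounded sets of initial conditions and disturbances. In the terminology of [10], the closed loop has the practical uniform bounded-input-bounded-state property and zero practical output asymptotic gain, with an assignable residual.

**(b)** The textbook Lyapunov function corresponds to $K=1$ and is centered at the true values $(1/b_i,\theta)$. The function $W$ is centered at $(K/b_i,\theta/K)$. The controller does not depend on $K$, so $K$ can be chosen after the disturbance is given.

### 2.2. Time-varying input coefficients

When $m=1$ we drop the index $i$.

**Assumption (H2):** *We have $m=1$, and there exist $U\in C^1(\mathbb{R}^n;\mathbb{R}_+)$ and $\lambda,M>0$ such that, on $\mathbb{R}^n$,*
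$$\nabla Ug=0,\qquad\nabla Uf\le-\lambda U+Mw, \tag{2.6}$$
$$U\le V\le U+Mw,\qquad U<V\ \text{ wherever } v\ne0, \tag{2.7}$$
$$\nabla Vf\le M(1+V+w),\qquad|\varphi|^2+|A|^2\le Ms\,(1+V). \tag{2.8}$$

**Remark 3:** Conditions (2.6), (2.7) are a minimum-phase condition for the output $v$, and (2.8) is a growth condition. They hold, for a sufficiently large function $s$, in two standard cases.

**(a)** The mapping $f$ is linear, $g\ne0$ is constant, and $V=y'Py/2$ is a control Lyapunov function. Take $U=V-v^2/(2g'Pg)$.

**(b)** The system is smooth, $y=(x,\xi)$, $g=(0,\dots,0,1)'$, $\dot x=F(x,\xi)$, and $V=U(x)+(\xi-k(x))^2/2$ is obtained by backstepping from smooth $U,k$ with $\nabla U(x)F(x,k(x))\le-U(x)$. Here (2.6) follows from Young's inequality, because $|\nabla U|^2$ is locally bounded by a multiple of $U$ for every non-negative $C^2$ function $U$.

**Theorem 2:** *Suppose that (H2) holds. Let $\theta,d$ be measurable and essentially bounded, and let $b$ be bounded and uniformly continuous with $\inf_{t\ge0}b(t)>0$. Suppose that either*

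*(a) $\liminf_{h\to0^+}\omega(h)/h^{1/3}=0$, which holds if $b$ is $\alpha$-Hölder for some $\alpha>1/3$, or*

*(b) $s(y)v(y)\equiv\varphi'(y)\nu$ for a constant vector $\nu\in\mathbb{R}^p$.*

*Then every solution of (2.1), (2.2) has Property (P).*

The next result shows that condition (a) cannot be relaxed to $\omega(h)=O(h^{1/3})$. Let $\varphi:\mathbb{R}\to(0,+\infty)$ be smooth with $\varphi(y)=|y|$ for $y^2\ge\varepsilon$, and consider
$$\dot y=bu+\theta\varphi(y)+d,\qquad V=y^2/2,\qquad s\equiv1. \tag{2.9}$$
Both (H1) and (H2) hold, with $Q=y^2$ and $U\equiv0$.

**Theorem 3:** *For every $\tau>0$ there exist $y_0\in\mathbb{R}$ and a $1/3$-Hölder function $b:\mathbb{R}_+\to[1,1+\tau]$ with $b(0)=1$ for which the following holds. The solution of (2.9), (2.2) with $\theta=0$, $d\equiv0$, $y(0)=y_0$ and the exact initial estimates $\hat\theta(0)=0$, $\rho(0)=1$ satisfies $\limsup_{t\to T^-}|y(t)|=+\infty$ for some $T<\tau$.*

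The regressor in (2.9) does not vanish at the origin, as is required in [10]. Remark 4 in Section 4 gives a planar variant that meets this requirement.

Finally, consider the two-input system
$$\dot y=(b_1u_1+\theta_1|y|+d)+(b_2u_2+\theta_2|y|),\qquad V=y^2/2,\qquad s_1=s_2\equiv1. \tag{2.10}$$
It satisfies (H1) and the two-input analogues of (2.6)–(2.8).

**Theorem 4:** *For every $\tau>0$ there exist smooth functions $b_1,b_2:\mathbb{R}_+\to[1,1+\tau]$ with $|\dot b_i|\le\tau$, a disturbance with $\|d\|_\infty\le\tau$, and a solution of (2.10), (2.2) with $\theta=0$ for which $y$ is unbounded.*

## 3. Examples

**Example 1 (the uncertain double integrator).** The example of [10] is
$$\dot y_1=y_2,\qquad\dot y_2=\theta_1y_1+\theta_2y_2+bu+d.$$
For $c>0$ take $v=y_2+cy_1$, $V=(y_1^2+v^2)/2$ and $s\equiv c$. After a shift of $\hat\theta$ by $(1,c)'$, controller (2.2) becomes
$$u=-\rho\bar u,\qquad\bar u=(1+c^2+\hat\theta_1)y_1+(2c+\hat\theta_2)y_2,\qquad
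\dot{\hat\theta}=\psi(V)vy,\qquad\dot\rho=\psi(V)v\bar u.$$
This is controller (C1) of [10] without leakage and with $\psi(V)$ in place of $\Gamma$. Assumption (H2) holds with $U=y_1^2/2$, since $\nabla Uf\le-cU+v^2/(2c)$. Condition (b) of Theorem 2 holds with $\nu=(c^2,c)'$.

Hence Property (P) holds for all bounded measurable $\theta,d$ and every bounded, uniformly continuous $b$ with positive infimum. This control law is linear in $y$, whereas the DADS law for the same plant has degree seven.

**Example 2 (using the true coefficient causes drift).** Let $\ell>\sqrt{2\varepsilon}$, $\varphi(y)=y(y-\ell)$ and $\dot y=u+\theta\varphi(y)+d$. Since $b=1$ is known, it is natural to use (2.2) with $V=y^2/2$, $s\equiv1$ and $\rho$ fixed at $1$. For $d\equiv\ell+1$ and $\tilde\theta=\hat\theta-\theta$ we get
$$\dot y=\ell+1-y-\tilde\theta y(y-\ell),\qquad\dot{\tilde\theta}=\psi(V)y^2(y-\ell). \tag{3.1}$$
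The set $\{\ell\le y\le\ell+1,\ \tilde\theta\ge0\}$ is positively invariant, and $\tilde\theta$ is non-decreasing in it. If $\tilde\theta\le H$ for all times, the first equation gives $\liminf_{t\to+\infty}(y-\ell)\ge1/(1+H(\ell+1))$. The second equation then contradicts the bound, so $\tilde\theta\to+\infty$. By Theorem 1, estimating the known coefficient removes this drift.

Equations (3.1) also arise, with $\tilde\theta=\rho-1$, for the plant $\dot y=\varphi(y)-y+u+d$ under $u=-\rho\varphi(y)$, $\dot\rho=\psi(V)y\varphi(y)$. Here the nominal stabilizer $-\varphi$ is not of $L_gV$ type. Thus the additional estimate in Remark 1 cannot simply be left out.

**Example 3 (no uniform transient estimate).** DADS guarantees practical input-to-output stability: after a time that is uniform over bounded sets of initial states, $|y|$ obeys a bound independent of the initial state. Controller (2.2) does not, by the delayed-burst argument of Example 4 in [9].

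Take $\dot y=u=-\rho y$ and $\dot\rho=\psi(y^2/2)y^2$ with $\rho(0)=-\ell<0$ and small $y(0)>0$. The quantity $\Psi(y^2/2)+\rho^2/2$ is conserved, so $\Psi=\ell^2/2$ when $\rho$ crosses zero. The crossing time tends to infinity as $y(0)\to0^+$, and $\ell$ is arbitrary.

## 4. Proofs of Main Results

Along solutions we write $\psi$ and $\Psi$ for $\psi(V(y(t)))$ and $\Psi(V(y(t)))$. Differential relations hold almost everywhere on the maximal interval of existence $[0,t_{\max})$. We begin with two lemmas.

**Lemma 1:** *Let $b,\theta,d$ be essentially bounded. If a solution of (2.1), (2.2) is bounded on $[0,t_{\max})$ and $\int_0^{t_{\max}}\psi\,dt<+\infty$, then it has Property (P).*

**Proof:** Boundedness of the solution gives $t_{\max}=+\infty$ and bounds for $u$ and $\dot y$. Hence $t\mapsto\psi(V(y(t)))$ is Lipschitz and integrable, and it tends to zero by Barbălat's lemma. Since $\psi$ is non-decreasing and positive on $(\varepsilon,+\infty)$, we get $\limsup V\le\varepsilon$. Finally, $|\dot{\hat\theta}|+|\dot\rho|$ is bounded by a multiple of $\psi$, so it is integrable. ◁

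**Lemma 2:** *Under (H2) there exist $\kappa\in(1,2]$ and $C>0$ such that, on $\mathbb{R}^n$,*
$$\kappa\,\psi(\kappa U)\nabla Uf\le-\frac\lambda2\psi(V)V+C\psi(V)w. \tag{4.1}$$

**Proof:** Let $S=\{Mw\ge\lambda U\}$. On the compact set $S\cap\{V\le2\varepsilon,\ U\ge\varepsilon/2\}$ we have $v\ne0$ and hence $U<V$. Choose $\kappa\in(1,2]$ such that $\kappa\le1+\lambda/2$ and $\kappa U\le V$ on this set.

We claim that $\psi(\kappa U)\le N\psi(V)$ on $S$. If $V\ge2\varepsilon$, this follows from (1.1). If $U\le\varepsilon/2$, the left-hand side is zero. At the remaining points of $S$ we have $\kappa U\le V$. Since $\nabla Uf<0$ outside $S$, the claim and (2.6) give
$$\kappa\,\psi(\kappa U)\nabla Uf\le2NM\psi(V)w\quad\text{on }\mathbb{R}^n. \tag{4.2}$$

*Case 1: $Mw\le(\kappa-1)U$.* Then $V\le\kappa U$ and $\nabla Uf\le-\lambda U/2$. The left-hand side of (4.1) is at most $-\frac\lambda2\kappa U\psi(\kappa U)\le-\frac\lambda2V\psi(V)$.

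*Case 2: $Mw>(\kappa-1)U$.* Then $V\le2Mw/(\kappa-1)$, and (4.2) gives (4.1) with $C=2NM+\lambda M/(\kappa-1)$. ◁

**Proof of Theorem 1:** Let $\bar u_i=s_iv_i+\varphi_i'\hat\theta$. From (2.1), (2.2) and (2.4),
$$\begin{aligned}
\dot W={}&\psi\Big(\nabla Vf+\sum_iv_i(-b_i\rho_i\bar u_i+\varphi_i'\theta+A_i'd)\Big)\\
&+\psi\sum_i(b_i\rho_i-K)v_i\bar u_i+\psi\sum_iv_i\varphi_i'(K\hat\theta-\theta)\\
={}&\psi\Big(\nabla Vf-Kw+\sum_iv_iA_i'd\Big).
\end{aligned} \tag{4.3}$$
Wherever $\psi>0$ we have $1+Q\le(1+1/Q_\varepsilon)Q$. There, (2.3) and the Cauchy–Schwarz and Young inequalities give
$$\Big|\sum_iv_iA_i'd\Big|\le|d|\sqrt{M(1+1/Q_\varepsilon)Qw}\le\frac Q2+(K-M)w.$$
By (2.3) and (4.3), $\dot W\le-\psi Q/2$, so (2.5) holds on $[0,t_{\max})$. The function $W$ is radially unbounded by (1.2), and $\psi Q\ge Q_\varepsilon\psi$. Lemma 1 gives Property (P).

For the last assertion, regard $(\theta,d)$ as the disturbance, with gains $(\varphi_i,A_i)$. Then apply the first part with zero constant parameter and with $2M$ in place of $M$. ◁

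**Proof of Theorem 2:** Let $B=\inf_{t\ge0}b(t)$. The letter $C$ denotes constants that may depend on the system, the initial state, $B$, $\|\theta\|_\infty$ and $\|d\|_\infty$, but not on $t$ or on the number $h$ below. Define
$$\eta(t)=\int_0^t\psi w\,dl,\qquad J(t)=\int_0^t\psi\,(1+V+w)\,dl,\qquad R(t)=1+\max_{0\le l\le t}|\rho(l)|.$$

*Step 1: Bounds in terms of $R$.* By (2.2), $\dot\rho=\psi w+\hat\theta'\dot{\hat\theta}$. Therefore
$$\rho(t)-\tfrac12|\hat\theta(t)|^2=\rho(0)-\tfrac12|\hat\theta(0)|^2+\eta(t). \tag{4.4}$$
The left-hand side is non-decreasing, although $\rho$ need not be. (A similar cancellation underlies the balancing of layers in gradient flows [3].) It follows that $\eta+|\hat\theta|^2\le CR$.

Since $\nabla Ug=0$, the left-hand side of (4.1) is the derivative of $\Psi(\kappa U)$ along the solution. Integrating (4.1) and using $\psi\le\psi V/\varepsilon$, we obtain
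$$J\le C(1+\eta)\le CR. \tag{4.5}$$
In case (b) we have $\nu'\dot{\hat\theta}=\psi w$. Hence $\eta\le C(1+|\hat\theta|)$, and (4.5) improves to
$$J\le CR^{1/2}. \tag{4.6}$$
By (2.8), $|v|(|\varphi|+|A|)\le C(1+V+w)$. Thus $|\dot{\hat\theta}|\le C\dot J$ and
$$|\rho\dot\rho|\le CR^{3/2}\dot J. \tag{4.7}$$

*Step 2: An energy estimate.* From (2.1), (2.2) and (2.8),
$$\dot\Psi=\psi\,(\nabla Vf+v\varphi'\theta+vA'd)-b\rho\dot\rho\le C\dot J-b\rho\dot\rho. \tag{4.8}$$
For a constant $h>0$ let $b_h(t)=h^{-1}\int_t^{t+h}b(l)\,dl$. Then $b_h\ge B$, $|b_h-b|\le\omega(h)$ and $|\dot b_h|\le\omega(h)/h$. Define $E_h=\Psi/b_h+\rho^2/2$. Using (4.7), (4.8) and $\Psi\le\psi V\le\dot J$, we get
$$\dot E_h\le\frac{C\dot J}{b_h}+\Big(1-\frac b{b_h}\Big)\rho\dot\rho+\frac{|\dot b_h|}{b_h^2}\Psi
\le C\Big(1+\omega(h)R^{3/2}+\frac{\omega(h)}h\Big)\dot J.$$
Since $R$ is non-decreasing, for all $h>0$ and $t\in[0,t_{\max})$ we have
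$$\max_{[0,t]}E_h\le C+C\Big(1+\omega(h)R^{3/2}(t)+\frac{\omega(h)}h\Big)J(t). \tag{4.9}$$

*Step 3: Choice of the scale.* For each fixed $t$, apply (4.9) with $h=h_t:=R^{-3/2}(t)$. Since $R^2(t)\le2+4\max_{[0,t]}E_h$, we obtain
$$R^2(t)\le C+C\big(1+\omega(h_t)R^{3/2}(t)\big)J(t).$$
Dividing by $R^2(t)$ and using (4.5) or (4.6) gives
$$1\le C\Big(h_t^{2/3}+\frac{\omega(h_t)}{h_t^{1/3}}\Big)\ \text{ in case (a)},\qquad
1\le C\big(h_t+\omega(h_t)\big)\ \text{ in case (b)}. \tag{4.10}$$
In each case the assumption on $b$ provides a number $h_*\in(0,h_0)$ at which the corresponding inequality fails. The function $t\mapsto h_t$ is continuous and cannot take the value $h_*$. Hence $h_t>h_*$ for all $t$, and $R$ is bounded.

By Step 1, $\hat\theta$ and $J$ are bounded. Inequality (4.9) with $h=1$ and the boundedness of $b$ show that $\Psi$, and hence $y$, is bounded. Lemma 1 completes the proof. ◁

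**Proof of Theorem 3:** We construct a sequence of growing excursions from the deadzone, indexed by $k\ge k_0$, where $k_0$ is a large integer. The positive constants $c,C$ depend only on $\psi$ and $\varphi$.

Where $V\ge\varepsilon$, set $z=1+\operatorname{sgn}(y)\hat\theta$. In this region the closed loop satisfies
$$\dot V=-b\rho zy^2,\qquad\dot z=\psi y^2,\qquad\dot\rho=z\dot z,\qquad V\le y^2\le2V. \tag{4.11}$$
Thus $\rho-z^2/2$ is constant during an excursion, and $\dot\Psi=-b\rho z\dot z$.

*Step 1: The $k$-th excursion.* Suppose that at some time
$$V=\varepsilon,\qquad z=-k,\qquad\rho=\mu_k+k^2/2,\qquad0<\mu_k\le k^2+3k. \tag{4.12}$$
Let $p_k(r)=\mu_k+r^2/2$. Let $\chi(r)=(1-|4r+1|)^+$, which is supported in $[-1/2,0]$, and define
$$a_k=\frac{\int_k^{k+3}p_k(r)\,r\,dr}{\int_{-k/2}^0\chi(r/k)\,p_k(r)\,|r|\,dr},\qquad
F_k(z)=-\int_{-k}^z\big(1+a_k\chi(r/k)\big)p_k(r)\,r\,dr.$$
On $[-k,k+3]$ we have $r^2/2\le p_k(r)\le Ck^2$, so $0<a_k\le C/k$. Since $p_k(r)r$ is odd, the choice of $a_k$ gives $F_k(-k)=F_k(k+3)=0$. The function $F_k$ increases on $[-k,0]$ and decreases afterwards. Consequently,
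$$F_k\le Ck^4\ \text{ on }[-k,k+3],\qquad F_k\ge\int_{k/2}^k\frac{r^3}2\,dr\ge ck^4\ \text{ on }[-k/2,k/2]. \tag{4.13}$$

We generate the coefficient by the Lipschitz feedback $b=1+a_k\chi(z/k)$ and record it as a function of time. Initially $\dot V>0$. As long as $V>\varepsilon$, the variable $z$ increases and $\Psi=F_k(z)$. Hence $z<k+3$, and (1.2), (4.11), (4.13) give
$$V\le Ck^4,\qquad\Psi\le\dot z\le Ck^4. \tag{4.14}$$
In each of the phases $z\le-k/2$ and $z\ge k/2$, the function $\ln V$ is monotone with speed at least $k^3/16$. Each phase therefore lasts at most $Ck^{-3}\ln k$. In the phase $|z|\le k/2$ we have $\dot z\ge ck^4$, so it lasts at most $Ck^{-3}$.

Thus the solution reaches $\Psi\ge ck^4$ and returns to $V=\varepsilon$ within time $Ck^{-3}\ln k$. On return $z=k+3$, that is, $\hat\theta=(k+2)\operatorname{sgn}(y)$.

*Step 2: Crossing the deadzone.* Now keep $b=1$. The estimates are frozen, $\rho\ge k^2/2$, and $\dot y=-\rho(y+\hat\theta\varphi(y))$. The function $\varphi$ has a positive minimum on the deadzone. For large $k_0$, the state therefore moves to the opposite boundary with speed at least $ck^3$. There $z=-(k+1)$, and
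$$\mu_{k+1}=\mu_k+\tfrac12\big((k+3)^2-(k+1)^2\big)=\mu_k+2k+4\le(k+1)^2+3(k+1).$$
So (4.12) holds with $k+1$ in place of $k$.

*Step 3: Initialization.* Choose $y_0>0$ with
$$\Psi(V(y_0))=\int_1^{k_0+2}\tfrac12(1+r^2)\,r\,dr,$$
and keep $b=1$. Then $z(0)=1$ and $\rho=(1+z^2)/2$. The estimates of Step 1 show that $V=\varepsilon$ is reached, with $z=k_0+2$, within time $Ck_0^{-3}\ln k_0$. After a crossing as in Step 2, condition (4.12) holds with $k=k_0$ and $\mu_{k_0}=2k_0+5/2$.

The durations of all stages add up to a time $T\le C\sum_{k\ge k_0}k^{-3}\ln k$, and $y$ is unbounded on $[0,T)$. Set $b=1$ for $t\ge T$. For large $k_0$ we have $T<\tau$ and $1\le b\le1+\tau$.

*Step 4: Regularity of $b$.* We have $b=1+\sum_ke_k$, where $e_k$ is continuous and vanishes outside the $k$-th excursion. Moreover, $0\le e_k\le C/k$, and (4.14) gives $|\dot e_k|\le4a_k\dot z/k\le Ck^2$. Therefore
$$|e_k(t_1)-e_k(t_2)|\le C\min\big(k^{-1},k^2|t_1-t_2|\big)\le C\,k^{-2/3}\big(k^2|t_1-t_2|\big)^{1/3}=C|t_1-t_2|^{1/3}.$$
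At most two of the functions $e_k$ contribute to $b(t_1)-b(t_2)$. Hence $b$ is $1/3$-Hölder. ◁

**Remark 4:** For a smooth example with a regressor vanishing at the origin, append the equation $\dot x=-x$ and use $V=(x^2+y^2)/2$. Multiply $\varphi$ by a smooth function that vanishes at the origin and equals $1$ for $x^2+y^2\ge\varepsilon/4$. Then (H1) and (H2) hold, with $U=x^2/2$.

Take $x(0)=\sqrt\varepsilon$, with $d=x^2/y$ during the excursions and $d=0$ during the crossings. Then $|d|\le\sqrt\varepsilon$. For $t\le1/2$ the added factor equals $1$, and (4.11) holds during the excursions. The proof above therefore gives finite escape time for this system too.

**Proof of Theorem 4:** For $y\ne0$ set $z_l=1+\operatorname{sgn}(y)\hat\theta_l$, $l=1,2$. Then
$$\dot y=-(b_1\rho_1z_1+b_2\rho_2z_2)y+d,\qquad\dot z_l=\psi y^2,\qquad\dot\rho_l=z_l\dot z_l. \tag{4.15}$$
Fix $L>3/2$ with $(2L+3)/(2L-3)<1+\tau$, and let $r_k^\pm=\frac32(k+1)^2\pm L(k+1)$. For a large integer $k$ and $\{i,j\}=\{1,2\}$, suppose that at some time
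$$V=\varepsilon,\qquad(z_i,\rho_i)=(-k-L,\ r_k^+),\qquad(z_j,\rho_j)=(-k+L,\ r_k^-). \tag{4.16}$$
Apply $d=0$ and the constant coefficients
$$b_j=1,\qquad b_i=\frac{(r_{k+1}^+)^2-(r_k^-)^2}{(r_k^+)^2-(r_{k+1}^-)^2}. \tag{4.17}$$
As $k\to\infty$, $b_i$ tends to $(2L+3)/(2L-3)$. Hence $b_i\in[1,1+\tau]$ for all large $k$.

Let $\xi$ be the common increment of $z_1$ and $z_2$. By (4.15), $\rho_l-z_l^2/2$ is constant, and by (4.16) it equals $k^2+O(k)>0$. Thus each $\rho_l$ is a positive function of $\xi$. Direct substitution at $\xi=2k+3$ gives
$$(z_i,\rho_i)=(k+3-L,\ r_{k+1}^-),\qquad(z_j,\rho_j)=(k+3+L,\ r_{k+1}^+). \tag{4.18}$$
Let $P(\xi)=\frac12(b_1\rho_1^2+b_2\rho_2^2)$. Its second derivative is $\sum_lb_l(z_l^2+\rho_l)>0$, and $P(0)=P(2k+3)$ by (4.17). Hence $dP/d\xi$ is negative at $0$ and positive at $2k+3$. Moreover, (4.15) gives
$$\dot y=-\frac{dP}{d\xi}\,y,\qquad\Psi=P(0)-P(\xi),\qquad\dot\xi\ge\Psi.$$
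The solution therefore leaves the deadzone. If it never returned, the last two relations would force $\xi\to2k+3$, and the first would give $y\to0$, a contradiction. So it returns in finite time, in the state (4.18). On the way, $\Psi$ takes the value
$$P(0)-P(k)=\tfrac58(b_1+b_2)k^4+O(k^3). \tag{4.19}$$

In (4.18) all $z_l$ and $\rho_l$ are positive. With $d=0$, the state then keeps its sign and stays in the deadzone for any positive coefficients. We wait for at least one time unit and move $b_1,b_2$ smoothly within $[1,1+\tau]$, with $|\dot b_l|\le\tau$, to the values (4.17) for $k+1$ with $i,j$ exchanged.

Next we apply a constant disturbance of magnitude $\tau$ directed towards the origin. The state crosses zero in finite time. At the crossing each $z_l$ becomes $2-z_l<0$, so the state goes on to the opposite boundary of the deadzone, again in finite time. There (4.16) holds for $k+1$ with $i,j$ exchanged.

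Starting from (4.16) with a large $k$ and repeating this cycle defines $b_1,b_2,d$ on $\mathbb{R}_+$. By (4.19), $y$ is unbounded. ◁
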